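# An energy-independent lower bound on the space overhead of bosonic fault tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under i.i.d. non-unitary qubit noise, keeping a logical qubit for $T$ time steps takes $\Omega(\log T)$ physical qubits (Fawzi, Müller-Hermes and Shayeghi, ITCS 2022). A bosonic mode has infinite dimension, so one may hope to pay for a longer lifetime with photons rather than with further modes. We show that this is impossible under photon loss.

If each of $n$ modes loses a fraction $\gamma$ of its photons per step, then storing $k$ qubits for $T$ steps with error $\epsilon\le 1/4$ requires $\ln(T/\epsilon)\le 11\,n\,2^{-k/n}/\gamma+O(n+k)$. Our model allows unlimited energy, arbitrary noiseless operations between noise layers, and free classical computation. In this model we determine the optimal number of modes up to a universal constant factor for $\gamma\le1/200$. For weak loss and small error, we also compare Gottesman–Kitaev–Preskill codes with all other protocols. In one mode their lifetime exponent is within $1.2\%$ of optimal for every logical dimension. In $n=4$ and $n=12$ modes it is exactly optimal when the logical dimension is $d^n$ with $d$ sufficiently large.

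## 1 Introduction

Quantum error correction extends the life of quantum information by spreading it over more systems. Fawzi, Müller-Hermes and Shayeghi [1] showed that the number of systems must grow with the lifetime. For every non-unitary qubit channel, $n$ noisy qubits hold a logical qubit for at most $e^{O(n)}$ steps, even with perfect control and a perfect classical computer.

Bosonic codes find their redundancy in the levels of an oscillator. There are infinitely many levels, and reaching more of them costs energy but no additional modes. This suggests a question about the bound of [1]. Can a fixed number of lossy modes store a qubit for as long as we like, if the energy is unlimited?

There are reasons to expect that they can. One lossy mode stores a classical bit arbitrarily well in two distant coherent states. It also stores a qubit arbitrarily well if the noise consists of Gaussian displacements of a single quadrature, because squeezing makes these displacements negligible.

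The available converse arguments do not decide the matter. The proof in [1] needs either a trace-norm contraction coefficient below one or an entanglement-breaking component of the noise. Photon loss has neither: distant coherent states rule out the first, and extremality of the channel [2] rules out the second. The quantum capacity is finite, and equals $\log_2\frac{1-\gamma}{\gamma}$ for $\gamma<1/2$ [3]. But a single qubit is far below capacity when the loss is weak.

In this paper we answer the question in the negative, and we relate the optimal lifetime to sphere packing in phase space.

### 1.1 The model

We use the circuit model of [1] with modes in place of qubits. A *memory* of width $n$, length $T$ and logical dimension $K$ starts by encoding $\mathbb C^K$ into $n$ modes and a classical register with a countable alphabet. It then goes through $T$ *noise layers* and ends with a decoding map to $\mathbb C^K$. In a noise layer, every mode is subject to pure loss with loss fraction $\gamma\in(0,1)$, and the classical register is untouched.

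The encoder, the decoder and the operations between noise layers are arbitrary channels. They may be adaptive and non-Gaussian, and they may use fresh ancillas. Only the $n$ modes and the classical register pass from one operation to the next. The energy is not constrained, and need not even be finite.

The *error* $\epsilon$ of a memory is one minus its entanglement fidelity for the maximally entangled input. A memory with $T=1$ is a code together with a decoder. A general memory can also be read as a chain of one-way repeaters with $n$ optical modes per link.

### 1.2 Main results and proof techniques

**Limits on the memory time.** Our first result applies to all widths and loss fractions.

**Theorem 1.** *Let $\gamma\in(0,1)$. Every memory of width $n$ and length $T$ that stores $k\ge1$ qubits with error $\epsilon\le1/4$ satisfies*
$$
\ln\frac T\epsilon\;\le\;\frac{11\,n}{\gamma\,2^{k/n}}+3n+7k+9 .
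$$

In particular, a qubit survives for at most $e^{O(n/\gamma)}$ steps. Taking $T=1$ gives an error floor for all bosonic codes, whatever their energy.

For a fixed number of modes we can be much more precise. Let $j_1=3.8317\ldots$ be the first positive zero of the Bessel function $J_1$. We abbreviate Gottesman–Kitaev–Preskill [4] to GKP.

**Theorem 2.** *There is an absolute constant $d_0$ such that the following holds in each case of the table, where $d$ is an integer.*

| $n$ | $K$ | lattice | $\alpha_-$ | $\alpha_+$ |
|---|---|---|---|---|
| $1$ | any $K\ge2$ | hexagonal | $2\pi/(\sqrt3K)$ | $j_1^2/(4K)$ |
| $4$ | $d^4$, $d\ge d_0$ | $E_8$ | $2\pi/d$ | $2\pi/d$ |
| $12$ | $d^{12}$, $d\ge d_0$ | Leech | $4\pi/d$ | $4\pi/d$ |

*There are $c,C>0$, depending only on $n$ and $K$, such that for all $\gamma\in(0,1)$ and $T\ge1$:*

1. *every memory with error $\epsilon\le1/(2K)$ has $\epsilon\ge c\,T\,\gamma^{n+2}e^{-\alpha_+/\gamma}$;*
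2. *a memory based on a finite-energy GKP code for the given lattice has $\epsilon\le C\,T\,e^{-\alpha_-/\gamma}$.*

In the last two cases, no protocol outlives the GKP code by more than a polynomial in $1/\gamma$. In the first case $\alpha_+/\alpha_-<1.012$. For example, at any fixed error $\epsilon\le1/4$ and for weak loss, the best lifetime of a qubit in one mode lies between $\Omega(e^{1.813/\gamma})$ and $O(e^{1.836/\gamma})$. We do not close this gap, and we do not compute $d_0$.

Our method also identifies the Gaussian counterpart of the non-unitarity assumption in [1].

**Corollary 3.** *Replace loss by a one-mode Gaussian channel that acts on covariance matrices as $V\mapsto XVX^{\mathsf T}+Y$. If $Y$ is invertible, every memory for one qubit with error at most $1/4$ has $T\le e^{Cn}$, where $C$ depends only on the channel. If $Y$ is singular, one mode suffices for every length and every positive error.*

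The lower bounds are proved in three steps.

1. We measure the environment after every noise layer. A martingale argument then reduces the problem to showing that every code leaks a little information in a single layer.
2. We let the environment heterodyne a small part of the lost light. After a displacement that depends on the outcome, the average state of the modes is a thermal state that *does not depend on the input*. This step removes the energy from the problem.
3. We apply a linear programming inequality to each conditional code and average over the outcomes.

**Limits on fault tolerance.** Let $n^*(k,T,\epsilon)$ be the least number of modes with which every circuit of width $k$ and length $T$ can be simulated to accuracy $\epsilon$ in our model. Section 4.1 gives the definition.

**Theorem 4.** *Let $0<\gamma\le1/200$, $0<\epsilon\le1/4$ and $k,T\ge1$, and put $L=k+\ln(T/\epsilon)$. Then*
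$$
n^*(k,T,\epsilon)=\Theta\!\left(1+\frac{k}{\ln\!\big(1+\frac{k}{\gamma L}\big)}\right)
$$
*with universal constants. The lower bound holds for every $\gamma\in(0,1)$.*

For short computations the second term has the order $k/\ln(1/\gamma)$ dictated by the capacity. For long ones it has order $\gamma\ln(T/\epsilon)$. The upper bounds in Theorems 2 and 4 use the noiseless operations of the model, so they do not assert a threshold for noisy gates.

### 1.3 Related work on memory times and bosonic codes

Bharti, Haug and Tanggara [5] obtain tight spacetime bounds for qubits under weak erasure noise. Masajada, Philip and Streltsov [6] show that entanglement decays exponentially along a chain of finite-dimensional channels with no correctable subspace.

For photon loss, Wilde [7] proves a strong converse without an energy constraint, which concerns rates above capacity. Kreindel and Zabokritskiy [8] bound codes with bounded occupation that correct a prescribed number of losses. We know of no earlier lower bound on the error that is independent of the energy and applies far below capacity.

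Numerical studies have long pointed to GKP codes, and to the hexagonal code in particular, as the best protection against loss [9, 10]. The exponent $\alpha_-$ is due to Zheng, He, Lee, Noh and Jiang [11], and the use of dense symplectic lattices goes back to [4, 12]. We prove achievability in the appendix to keep the paper self-contained. Our contribution is the converse.

The closest work is that of Burchards [13]. He extends the quantum MacWilliams identities and linear programming bounds [14, 15] to oscillators. He derives quantum versions of the Cohn–Elkies and Levenshtein bounds [16] on the distance of a code, and argues that the $E_8$ and Leech GKP codes have optimal distance. Our third step uses this identity and the same auxiliary functions. His hypothesis is a condition on the detection of short displacements, while ours is the fidelity achieved under loss. Fidelity controls the weight distributions only up to an additive error. At high energy, that error can exceed their entire mass on the relevant ball. Our second step overcomes this difficulty.

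The martingale in the first step is the one used by Maassen and Kümmerer [17] to study the purification of quantum trajectories.

## 2 Preliminaries

We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms, and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$ for the fidelity. The fidelity is concave in each argument, $\sqrt{1-F}$ is a metric, and $\|\rho-\sigma\|_1^2\le4(1-F(\rho,\sigma))$.

**Phase space.** Let $\mathcal H$ be the Hilbert space of $n$ modes and $\hat N$ the total photon number. For $x\in\mathbb C^n=\mathbb R^{2n}$, put
$$
D(x)=\exp\Big(\sqrt\pi\sum_j(x_ja_j^\dagger-\bar x_ja_j)\Big),\qquad |x\rangle=D(x)|0\rangle .
$$
With $\omega(x,y)=\operatorname{Im}\sum_jx_j\bar y_j$, we have
$$
D(x)D(y)=e^{2\pi i\omega(x,y)}D(y)D(x),\qquad |\langle x|y\rangle|^2=e^{-\pi|x-y|^2},\qquad \int|x\rangle\langle x|\,dx=\mathbb 1 .
$$
The projectors $|x\rangle\langle x|$ span a dense subspace of the trace class. Identities between bounded linear maps can therefore be checked on coherent states.

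The characteristic function $\chi_X(x)=\operatorname{Tr}XD(x)$ satisfies the Plancherel identity $\int|\chi_X|^2=\|X\|_2^2$. Our Fourier transform is $\hat f(y)=\int f(x)e^{-2\pi i x\cdot y}dx$.

**Loss.** For $t\in(0,1]$, let $V_t$ be the isometry $|x\rangle\mapsto|\sqrt t\,x\rangle\otimes|\sqrt{1-t}\,x\rangle$. Discarding its second output gives the channel $\mathcal L_t$. A noise layer is $\mathcal L_{1-\gamma}$, and its environment receives the output of $\mathcal L_\gamma$. Since $\chi_{\mathcal L_t(X)}(x)=\chi_X(\sqrt t\,x)\,e^{-\pi(1-t)|x|^2/2}$, we have
$$
\|\mathcal L_t(X)\|_2^2=t^{-n}\int|\chi_X(x)|^2\,e^{-\pi\frac{1-t}{t}|x|^2}dx. \tag{1}
$$

**Leakage.** For a noise layer with complementary channel $\mathcal N^c$, and for $m\ge2$, define
$$
\ell_m=\inf_U\;\max_\sigma\;\|\mathcal N^c(U\sigma U^\dagger)\|_1 .
$$
Here $U:\mathbb C^m\to\mathcal H$ ranges over isometries, and $\sigma$ over traceless Hermitian matrices with $\|\sigma\|_2=1$. Unless stated otherwise, $\mathcal N^c=\mathcal L_\gamma$.

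**Certificates.** An *$m$-certificate of radius $r$* is a real, radial, continuous, integrable function $f$ on $\mathbb R^{2n}$ such that
$$
f(x)\le1\ \text{ for }|x|\le r,\qquad f(x)\le0\ \text{ for }|x|>r,\qquad h:=m\hat f-f\ge0 .
$$

**Lattices.** A lattice is *symplectic* if it is the image of $\mathbb Z^{2n}$ under a linear map preserving $\omega$. The hexagonal, $E_8$ and Leech lattices have symplectic realizations with minimal squared lengths $2/\sqrt3$, $2$ and $4$. For every $n$, some symplectic lattice has minimal squared length at least $n/(\pi e)$. For these facts see [18] and its appendix.

## 3 Maximal length of a bosonic memory

We first show that leakage accumulates, whatever is done between the noise layers.

**Lemma 5.** *Consider a memory of length $T$, logical dimension $K$ and error $\epsilon$, with any channel on $\mathcal H$ as its noise layer. If $2\le m\le K$ and $K(1-\epsilon)\ge m-\frac12$, then*
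$$
\epsilon\;\ge\;\frac{T\,\ell_m^2}{1024\,K^6}.
$$

*Proof.* Let the input be maximally entangled with a reference $R$. Resolve the encoder, the intermediate operations and the decoder into Kraus operators, each with a definite classical output. After each noise layer, measure the environment in an orthonormal basis. This basis may depend on the history and is chosen below.

We obtain a countable tree of histories, each carrying a pure state. Averaging over the histories recovers the true evolution. The conditional state of $R$ is a martingale with mean $\mathbb 1/K$. Write $\rho_i$ and $\rho_i'$ for its values just before and just after noise layer $i$, and $\rho_{\rm end}$ for its final value.

By monotonicity of the fidelity, $\mathbb E\,F(\rho_{\rm end},\mathbb 1/K)\ge1-\epsilon$. Martingale increments are orthogonal, so
$$
\sum_{i=1}^T\mathbb E\|\rho_i'-\rho_i\|_2^2\le\mathbb E\|\rho_{\rm end}-\mathbb 1/K\|_2^2\le4\epsilon. \tag{2}
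$$

Fix $i$ and a history up to that point. Write the state as $\psi=\sum_j\sqrt{\lambda_j}\,|e_j\rangle|u_j\rangle$ with $\lambda_1\ge\lambda_2\ge\cdots$. If $\lambda_m=0$, use any basis. Otherwise let $U=\sum_{j\le m}|u_j\rangle\langle j|$, let $\sigma$ attain the maximum in the definition of leakage for this $U$, and put
$$
Z=\sum_{j,l\le m}\frac{\sigma_{jl}}{\sqrt{\lambda_j\lambda_l}}\,|e_l\rangle\langle e_j| .
$$
Then $\operatorname{Tr}_R(Z|\psi\rangle\langle\psi|)=U\sigma U^\dagger$, $\operatorname{Tr}Z\rho_i=0$ and $\|Z\|_2\le1/\lambda_m$. Measure the environment in an eigenbasis of $\mathcal N^c(U\sigma U^\dagger)$. Conditionally on the history,
$$
\ell_m\le\|\mathcal N^c(U\sigma U^\dagger)\|_1=\mathbb E\,|\operatorname{Tr}Z(\rho_i'-\rho_i)|\le\lambda_m^{-1}\big(\mathbb E\|\rho_i'-\rho_i\|_2^2\big)^{1/2}.
$$
The $i$-th term of (2) is therefore at least $\ell_m^2\,\mathbb E\lambda_m^2$.

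It remains to bound $\lambda_m$. Concavity gives $\mathbb E\,F(\rho_i,\mathbb 1/K)\ge1-\epsilon$, so $\mathbb E(\operatorname{Tr}\sqrt{\rho_i})^2\ge m-\frac12$. We also have $\operatorname{Tr}\sqrt{\rho_i}\le\sqrt{m-1}+K\sqrt{\lambda_m}$. The triangle inequality in $L^2$ yields
$$
K\sqrt{\mathbb E\lambda_m}\ge\sqrt{m-\tfrac12}-\sqrt{m-1}\ge\frac1{4\sqrt K}.
$$
Hence $\mathbb E\lambda_m^2\ge1/(256K^6)$, and the claim follows from (2). ∎

Next we remove the dependence on the energy. For $\delta\in(0,1)$ and $z\in\mathbb C^n$, define
$$
H_z=D(-\kappa z)\,(\mathbb 1\otimes\langle z|)\,V_{1-\delta},\qquad\kappa=\sqrt{(1-\delta)/\delta}.
$$
This operator describes tapping a fraction $\delta$ of the light, heterodyning it with outcome $z$, and displacing the rest. Note that $\int H_z^\dagger H_z\,dz=\mathbb 1$. Let $\theta_\delta=\delta^n(1-\delta)^{\hat N}$ be the thermal state with $\kappa^2$ photons per mode. It satisfies $|\chi_{\theta_\delta}(x)|^2=e^{-\pi(2/\delta-1)|x|^2}$.

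**Lemma 6.** *For every Hermitian trace-class operator $X$,*
$$
\int H_zXH_z^\dagger\,dz=\operatorname{Tr}(X)\,\theta_\delta. \tag{3}
$$
*If $\delta<\gamma$ and $t=(\gamma-\delta)/(1-\delta)$, then also*
$$
\int\|\mathcal L_t(H_zXH_z^\dagger)\|_1\,dz\le\|\mathcal L_\gamma(X)\|_1. \tag{4}
$$

*Proof.* With $w=\sqrt\delta\,x-z$, we have
$$
H_z|x\rangle\langle x|H_z^\dagger=e^{-\pi|w|^2}|\kappa w\rangle\langle\kappa w| .
$$
The integral over $z$ is $\theta_\delta$ for every $x$, which proves (3).

In (4) we may omit the displacement $D(-\kappa z)$, because it only conjugates the output of $\mathcal L_t$ by a unitary. Moreover,
$$
(\mathcal L_t\otimes\mathrm{id})\big(V_{1-\delta}XV_{1-\delta}^\dagger\big)=V_{1-\delta/\gamma}\,\mathcal L_\gamma(X)\,V_{1-\delta/\gamma}^\dagger ,
$$
since both sides send $|x\rangle\langle x|$ to the pure state $|\sqrt{\gamma-\delta}\,x\rangle\otimes|\sqrt\delta\,x\rangle$. The right side has trace norm $\|\mathcal L_\gamma(X)\|_1$. Heterodyning the second factor cannot increase this norm, which gives (4). ∎

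The following lemma is the central estimate of the paper.

**Lemma 7.** *Let $f$ be an $m$-certificate of radius $r$, let $h=m\hat f-f$, and let $0<\delta<\gamma$. Then*
$$
\ell_m^2\;\ge\;\frac1{m^3\gamma^n}\,\exp\Big(-\pi r^2\,\frac{1-\gamma}{\gamma-\delta}\Big)\int h(x)\,e^{-\pi(2/\delta-1)|x|^2}dx .
$$

*Proof.* Let $\sigma_1,\dots,\sigma_{m^2-1}$ be an orthonormal basis of the traceless Hermitian matrices. Take any linear map $M:\mathbb C^m\to\mathcal H$, not necessarily an isometry, and set
$$
\rho=MM^\dagger,\qquad A(x)=|\chi_\rho(x)|^2,\qquad B(x)=\|M^\dagger D(x)M\|_2^2 .
$$
Expanding $M^\dagger D(x)M$ in the basis formed by $\mathbb 1/\sqrt m$ and the $\sigma_j$ gives
$$
mB-A=m\sum_j|\chi_{M\sigma_jM^\dagger}|^2\ge0 .
$$
The Plancherel identity gives the MacWilliams identity
$$
B(x)=\operatorname{Tr}\big(\rho\,D(x)^\dagger\rho\,D(x)\big)=\int A(y)\,e^{2\pi i\omega(x,y)}dy .
$$
As $f$ is radial, Fubini's theorem yields $\int fB=\int\hat fA$. With $t$ as in Lemma 6, the bounds on $f$ and (1) now imply
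$$
\int hA=\int f\,(mB-A)\le m\sum_j\int_{|x|\le r}|\chi_{M\sigma_jM^\dagger}|^2\le\Xi\sum_j\|\mathcal L_t(M\sigma_jM^\dagger)\|_2^2 ,
$$
where $\Xi=m\,t^ne^{\pi r^2(1-t)/t}$. Since $h\ge0$, the expression $\|\chi\|_h=(\int h|\chi|^2)^{1/2}$ is a seminorm. We have shown that
$$
\|\chi_{MM^\dagger}\|_h\le\sqrt\Xi\,\sum_j\|\mathcal L_t(M\sigma_jM^\dagger)\|_1. \tag{5}
$$

Given an isometry $U$, apply (5) to $M=H_zU$ and integrate over $z$. By Minkowski's inequality and (3), the left side integrates to at least $m\|\chi_{\theta_\delta}\|_h$. By (4), the right side integrates to at most $\sqrt\Xi\,m^2\max_j\|\mathcal L_\gamma(U\sigma_jU^\dagger)\|_1$. Thus
$$
\ell_m^2\ge\frac{\|\chi_{\theta_\delta}\|_h^2}{m^2\,\Xi}.
$$
To finish, use $t\le\gamma$ and $(1-t)/t=(1-\gamma)/(\gamma-\delta)$. ∎

It remains to choose certificates. A Gaussian times a quadratic is enough for the general bound.

**Theorem 1 (Restated).** *For $\gamma\in(0,1)$, every memory of width $n$ and length $T$ for $k\ge1$ qubits with error $\epsilon\le1/4$ satisfies $\ln(T/\epsilon)\le11n2^{-k/n}/\gamma+3n+7k+9$.*

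*Proof.* Let $K=2^k$ and $m=\lceil3K/4\rceil$. Then $2\le m\le K$ and $K(1-\epsilon)\ge m-\frac12$, so Lemma 5 applies. Put
$$
u=(m/2)^{1/n}\ge1,\qquad\pi r^2=3n/u,\qquad f(x)=\Big(1-\frac{|x|^2}{r^2}\Big)e^{-\pi u|x|^2}.
$$
Then $f(x)\le e^{-\pi|x|^2}$, and
$$
m\hat f(x)=\frac m{u^n}\Big(1-\frac n{\pi ur^2}+\frac{|x|^2}{u^2r^2}\Big)e^{-\pi|x|^2/u}\ge\frac43\,e^{-\pi|x|^2}.
$$
So $f$ is an $m$-certificate with $h(x)\ge\frac13e^{-\pi|x|^2}$. Lemma 7 with $\delta=\gamma/4$ gives
$$
\ell_m^2\ge\frac1{3m^3\,8^n}\exp\Big(-\frac{4n}\gamma\Big(\frac2m\Big)^{1/n}\Big). \tag{6}
$$
We have $4(2/m)^{1/n}\le\frac{32}3\,2^{-k/n}$. Lemma 5 therefore yields
$$
\ln\frac T\epsilon\le\frac{11n}{\gamma2^{k/n}}+n\ln8+9k\ln2+\ln3072,
$$
which implies the claim. ∎

For Theorem 2 we use the certificates that come from sphere packing.

*Proof of Theorem 2.* Lemma 8 in the appendix provides, in each case, a $K$-certificate with $\pi r^2=\alpha_+$ and $h(x)\ge c_1|x|^2$ for $|x|\le r$, where $c_1>0$. Apply Lemma 7 with $\delta=\gamma^2$, so that $(1-\gamma)/(\gamma-\delta)=1/\gamma$. Substituting $x=\gamma y$ shows that the integral in that lemma is at least
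$$
c_1\gamma^{2n+2}\int_{|y|\le r}|y|^2e^{-2\pi|y|^2}dy .
$$
Hence $\ell_K^2\ge c_2\gamma^{n+2}e^{-\alpha_+/\gamma}$ for some $c_2>0$. Since $\epsilon\le1/(2K)$, Lemma 5 applies with $m=K$. This proves part 1.

For part 2 we may assume $\gamma\le1/3$, since the remaining range is covered by enlarging $C$. Apply Lemma 9 in the appendix to the given lattice $\Lambda$, with $d=K^{1/n}$ and $s=1/\gamma-2\ge1$. Every nonzero $x\in\Lambda/\sqrt d$ has $\pi|x|^2\ge\alpha_-$. So the sum $\zeta$ in that lemma satisfies
$$
\zeta\le e^{-(s-1)\alpha_-/2}\sum_{x\in\Lambda/\sqrt d}e^{-\pi|x|^2/2},
$$
and $4\zeta^2\le Ce^{-\alpha_-/\gamma}$. ∎

Finally, we reduce the other Gaussian channels to loss.

*Proof of Corollary 3.* If $Y$ is singular, complete positivity forces $\det X=1$. The channel is then a Gaussian unitary followed by a random displacement of one quadrature. Undo the unitary after each layer, and squeeze the encoded qubit so that the sum of all $T$ displacements is arbitrarily small after unsqueezing. The error tends to zero by strong continuity of $D$.

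Let $Y$ be invertible. By the classification of one-mode Gaussian channels [19], there are two possibilities. The channel may be entanglement breaking, in which case the error is at least $1/2$. Otherwise, up to Gaussian unitaries, it is a loss of transmissivity $t\in(0,1]$ followed by a quantum-limited amplifier of gain $G\ge1$, with $(t,G)\ne(1,1)$. If $t<1$, absorb the amplifier and the unitaries into the noiseless operations and apply Theorem 1.

Suppose that $t=1$, and put $\gamma=1-1/G$. Heterodyne the environment of the amplifier, conjugate the outcome and divide it by $\sqrt G$. On input $|x\rangle$, the result $y$ has density $e^{-\pi|y-\sqrt\gamma x|^2}$. The operator $\Theta=(4/3)^n(-1/3)^{\hat N}$ has $\|\Theta\|_1=2^n$ and $\chi_\Theta(v)=e^{-\pi|v|^2/4}$. Comparing characteristic functions gives
$$
\int e^{-\pi|y-\sqrt\gamma x|^2}\,D(y/2)\,\Theta\,D(y/2)^\dagger\,dy=\mathcal L_{\gamma/4}(|x\rangle\langle x|).
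$$
Thus $\mathcal L_{\gamma/4}$ is the complementary channel of the amplifier followed by a linear map that increases trace norms by at most $2^n$. By (6) with loss fraction $\gamma/4$, the amplifier has $\ell_2\ge e^{-O(n)}$. Lemma 5 completes the proof. ∎

## 4 Consequences for fault-tolerant computation

### 4.1 Fault tolerance with modes

We adopt the definition of [1]. A simulation of a circuit $C$ of length $T$ is a protocol as in Section 1.1 with at least $T$ noise layers. It has *accuracy* $\epsilon$ if its overall channel, including ideal encoding and decoding, is within $\epsilon$ of $C$ in the induced trace norm. We let $n^*(k,T,\epsilon)$ be the least width that suffices for every circuit of length $T$ on at most $k$ qubits.

A simulation of the identity circuit is a memory. If its accuracy is $\epsilon$, every pure state is returned with infidelity at most $\epsilon/2$. The entanglement infidelity is $(K+1)/K$ times the average pure-state infidelity, so the memory has error at most $\epsilon$.

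### 4.2 The optimal number of modes

**Theorem 4 (Restated).** *Let $0<\epsilon\le1/4$, $L=k+\ln(T/\epsilon)$ and $y=k/(\gamma L)$. Then $n^*(k,T,\epsilon)=\Omega(1+k/\ln(1+y))$ for all $\gamma\in(0,1)$. For $\gamma\le1/200$ this is tight up to a universal constant.*

*Proof.* Throughout, write $w=k/n$.

**Lower bound.** Consider a memory for $k$ qubits with error at most $\epsilon$. We first need a crude bound of capacity type. Decompose the state before the first noise layer into pure states, and resolve that layer with the operators $H_z$ for $\delta=\gamma$. The displacements in $H_z$ can be undone afterwards.

If the modes have conditional state $\rho$, then $R$ has the same nonzero spectrum. The final fidelity on this branch is therefore at most $2^{-k}(\operatorname{Tr}\sqrt\rho)^2$. The Cauchy–Schwarz inequality in the Fock basis gives
$$
(\operatorname{Tr}\sqrt\rho)^2\le\operatorname{Tr}\big(\rho\,\theta_\gamma^{-1/2}\big)\operatorname{Tr}\theta_\gamma^{1/2}.
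$$
By (3) the average of $\rho$ is $\theta_\gamma$. Hence
$$
\frac34\le2^{-k}\big(\operatorname{Tr}\theta_\gamma^{1/2}\big)^2\le2^{-k}(4/\gamma)^n ,
$$
and so $\gamma\le6\cdot2^{-w}$. Combining this with Theorem 1,
$$
\gamma L\le11n2^{-w}+\gamma(3n+8k+9)\le n\,2^{-w}(83+48w).
$$
Equivalently, $y\ge w2^w/(83+48w)$. The function
$$
w\mapsto\frac1w\ln\Big(1+\frac{w2^w}{83+48w}\Big)
$$
is continuous and positive on $(0,\infty)$, with limits $1/83$ and $\ln2$ at the two ends. It is therefore at least some universal $c>0$. We conclude that $n\ge ck/\ln(1+y)$. Also $n\ge1$, because a classical register alone has error at least $1/2$.

**Upper bound.** Take $n=\lceil14k/\ln(1+y)\rceil$, so that $2^w\le(1+y)^{1/20}$. Since $y\le1/\gamma$ and $\gamma\le1/200$, we have $\gamma2^w\le1/130$. Since $\ln(1+y)\le y/\sqrt{1+y}$, we have $w2^w\le y/14$. So $\beta=1/(13\gamma2^w)$ satisfies $\beta\ge10$ and $\beta n\ge L$.

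Apply Lemma 9 with $d=\lceil2^w\rceil\le2^{w+1}$, with $s=1/\gamma-2$, and with a symplectic lattice $\Lambda$ of minimal squared length at least $n/(\pi e)$. The minimal length $r$ of $\Lambda/\sqrt d$ satisfies $\pi sr^2/2\ge\beta n$.

By a volume argument, at most $(2j+3)^{2n}\le25^{nj^2}$ points of this lattice satisfy $jr\le|x|<(j+1)r$. Therefore
$$
\zeta\le\sum_{j\ge1}(25e^{-\beta})^{nj^2}\le2(25e^{-\beta})^n,\qquad 4\zeta^2\le(10^4e^{-2\beta})^n\le e^{-\beta n}\le\frac\epsilon{2T}.
$$
The code has dimension $d^n\ge2^k$. Between noise layers, decode, apply the next layer of the circuit, and encode again. Each noise layer acts as the logical identity except with probability at most $\epsilon/(2T)$, so the simulation has accuracy $\epsilon$. ∎

## References

[1] O. Fawzi, A. Müller-Hermes, A. Shayeghi. A lower bound on the space overhead of fault-tolerant quantum computation. ITCS 2022; arXiv:2202.00119.

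[2] J. S. Ivan, K. K. Sabapathy, R. Simon. Operator-sum representation for bosonic Gaussian channels. Phys. Rev. A 84, 2011.

[3] M. M. Wolf, D. Pérez-García, G. Giedke. Quantum capacities of bosonic channels. Phys. Rev. Lett. 98, 2007.

[4] D. Gottesman, A. Kitaev, J. Preskill. Encoding a qubit in an oscillator. Phys. Rev. A 64, 2001.

[5] K. Bharti, T. Haug, A. Tanggara. Fault-tolerant quantum computation cannot be achieved with constant spacetime overhead. arXiv:2608.26272.

[6] P. Masajada, A. Philip, A. Streltsov. Asymptotic limits of entanglement transmission. arXiv:2605.23443.

[7] M. M. Wilde. Strong converse for the quantum capacity of the pure-loss bosonic channel. arXiv:2609.16608.

[8] A. Kreindel, A. L. Zabokritskiy (Yohananov). Bosonic loss codes with bounded occupation. arXiv:2610.34411.

[9] V. V. Albert et al. Performance and structure of single-mode bosonic codes. Phys. Rev. A 97, 2018.

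[10] K. Noh, V. V. Albert, L. Jiang. Quantum capacity bounds of Gaussian thermal loss channels and achievable rates with Gottesman–Kitaev–Preskill codes. IEEE Trans. Inf. Theory 65, 2019.

[11] G. Zheng, W. He, G. Lee, K. Noh, L. Jiang. Performance and achievable rates of the Gottesman–Kitaev–Preskill code for pure-loss and amplification channels. PRX Quantum 6, 2025.

[12] J. Harrington, J. Preskill. Achievable rates for the Gaussian quantum channel. Phys. Rev. A 64, 2001.

[13] A. G. Burchards. Continuous-variable quantum MacWilliams identities. arXiv:2502.09514.

[14] P. Shor, R. Laflamme. Quantum analog of the MacWilliams identities for classical coding theory. Phys. Rev. Lett. 78, 1997.

[15] A. Ashikhmin, S. Litsyn. Upper bounds on the size of quantum codes. IEEE Trans. Inf. Theory 45, 1999.

[16] H. Cohn, N. Elkies. New upper bounds on sphere packings I. Ann. of Math. 157, 2003.

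[17] H. Maassen, B. Kümmerer. Purification of quantum trajectories. IMS Lecture Notes Monogr. Ser. 48, 2006.

[18] P. Buser, P. Sarnak. On the period matrix of a Riemann surface of large genus (with an appendix by J. H. Conway and N. J. A. Sloane). Invent. Math. 117, 1994.

[19] A. S. Holevo. One-mode quantum Gaussian channels: structure and quantum capacity. Probl. Inf. Transm. 43, 2007.

[20] M. Viazovska. The sphere packing problem in dimension 8. Ann. of Math. 185, 2017.

[21] H. Cohn, A. Kumar, S. D. Miller, D. Radchenko, M. Viazovska. The sphere packing problem in dimension 24. Ann. of Math. 185, 2017.

## A Appendix

**Lemma 8.** *In each case of Theorem 2 there is a $K$-certificate with $\pi r^2=\alpha_+$ such that $h(x)\ge c_1|x|^2$ for $|x|\le r$, for some $c_1>0$.*

*Proof.* **Four and twelve modes.** Let $r_0^2=2$ for $n=4$ and $r_0^2=4$ for $n=12$. By [20, 21], there is a radial Schwartz function $g$ on $\mathbb R^{2n}$ with
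$$
g(0)=\hat g(0)=1,\qquad\hat g\ge0,\qquad g(x)\le0\ \text{ for }|x|\ge r_0 .
$$
We have $1-g(x)=\int\hat g(v)(1-\cos2\pi v\cdot x)\,dv$, and $\hat g$ is positive near zero. So there is $c'>0$ with $g(x)\le1-c'|x|^2$ for $|x|\le r_0$. Since $\hat g$ is even and has bounded second derivatives, there is $C'>0$ with $\hat g(v)\ge1-C'|v|^2$.

Put $f(x)=g(\sqrt d\,x)$ and $r=r_0/\sqrt d$. Then $h(x)=\hat g(x/\sqrt d)-g(\sqrt d\,x)$. This is nonnegative for $|x|\ge r$, and at least $(c'd-C'/d)|x|^2$ for $|x|\le r$. It suffices to choose $d_0\ge2$ with $d_0^2>C'/c'$ in both dimensions.

**One mode.** Put $b=j_1^2/4$, so that $3.67<b<3.671$. On $\mathbb R^2$, consider the Levenshtein function
$$
g(x)=\frac1{1-|x|^2}\Big(\frac{2J_1(j_1|x|)}{j_1|x|}\Big)^2 .
$$
It is continuous and integrable, with $g(0)=1$ and $g(x)\le0$ for $|x|\ge1$. By [16, Proposition 6.1], $\hat g\ge0$, and the resulting density bound $\frac\pi4\,g(0)/\hat g(0)$ equals $j_1^2/16$. Thus $\hat g(0)=\pi/b$.

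Let $j_1<j_2<\cdots$ be the positive zeros of $J_1$. Then $2J_1(z)/z=\prod_l(1-z^2/j_l^2)$ and $\sum_lj_l^{-2}=1/8$. For $\tau=|x|^2\le1$, this gives
$$
0\le g(x)=(1-\tau)\prod_{l\ge2}\Big(1-\frac{\tau j_1^2}{j_l^2}\Big)^2\le(1-\tau)\,e^{-(b-2)\tau}\le(1-\tau)\,e^{-5\tau/3}.
$$
In the integral $\hat g(0)-\hat g(v)=\int g(x)(1-\cos2\pi v\cdot x)\,dx$, the region $|x|>1$ contributes a nonpositive amount. On the unit disc, use $1-\cos z\le z^2/2$. We obtain
$$
\hat g(0)-\hat g(v)\le\pi^3I\,|v|^2,\qquad I=\int_0^1\tau(1-\tau)e^{-5\tau/3}d\tau=\frac9{125}\big(11e^{-5/3}-1\big)<0.078 .
$$

Now put $f(x)=g(x/r)$ with $\pi r^2=b/K$. Then $K\hat f(x)=\hat g(rx)/\hat g(0)\ge0$, so $h\ge0$ for $|x|\ge r$. For $|x|\le r$ and $K\ge2$,
$$
K\hat f(x)\ge1-\frac{b^3I}{K^2}\,\frac{|x|^2}{r^2}\ge1-0.97\,\frac{|x|^2}{r^2},\qquad f(x)\le1-\frac{|x|^2}{r^2}.
$$
Hence $h(x)\ge0.03\,|x|^2/r^2$ there. ∎

The last lemma is a finite-energy version, with weaker prefactors, of the GKP estimate of [11].

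**Lemma 9.** *Let $\Lambda\subset\mathbb C^n$ be a symplectic lattice, $d\ge2$ an integer and $0<s<(1-\gamma)/\gamma$. Put*
$$
\zeta=\sum_{x\in(\Lambda/\sqrt d)\setminus\{0\}}e^{-\pi s|x|^2/2}.
$$
*There is a finite-energy code of dimension $K=d^n$ with the following property. Using randomness kept in the classical register, one noise layer acts on the logical system as a mixture of unitaries in which the identity has weight at least $1-4\zeta^2$. In particular, $T$ layers cause error at most $4T\zeta^2$.*

*Proof.* We may assume $\zeta<1/2$, since otherwise the bound is trivial.

**The code.** Start with one mode and $\Lambda=\mathbb Z^2$. Choose the position coordinate so that $D(x)$ translates by $x$ when $x$ is real. The ideal codewords are the Dirac combs $W|j\rangle=\sum_{l\in\mathbb Z}\delta_{(j+dl)/\sqrt d}$ for $0\le j<d$. For $x\in\Lambda/\sqrt d$ we have $D(x)W=WP_x$, where $P_x$ is unitary and $P_0=\mathbb 1$. Poisson summation gives
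$$
\sum_{j,l}|j\rangle\langle l|\otimes W|j\rangle\langle l|W^\dagger\;\propto\sum_{x\in\Lambda/\sqrt d}\overline{P_x}\otimes D(x) \tag{7}
$$
as an identity of tempered kernels. Taking tensor products and conjugating by a Gaussian unitary extends (7) to every symplectic lattice.

Put $t=1/(1+s)$, and define $q\in(0,1)$ by $1-t=(1-\gamma)q$. The Fock coefficients of a tempered distribution grow at most polynomially. So
$$
\psi\propto\sum_j|j\rangle\otimes q^{\hat N/2}W|j\rangle
$$
defines a unit vector of finite energy, whose first factor is the reference $R$.

**The environment.** Let $S=(\gamma q/t)^{\hat N/2}$, and note that $t-\gamma q=1-q>0$. We claim that
$$
\mathcal L_\gamma\big(q^{\hat N/2}D(x)q^{\hat N/2}\big)=t^{-n}e^{-\pi s|x|^2/2}\,S\,D(x/\sqrt t)\,S. \tag{8}
$$
To check this, use
$$
D(x)=e^{\pi|x|^2/2}\int e^{2\pi i\omega(x,y)}|y\rangle\langle y|\,dy,\qquad q^{\hat N/2}|y\rangle=e^{-\pi(1-q)|y|^2/2}|\sqrt q\,y\rangle .
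$$
After a rescaling of $y$ on the right, both sides of (8) equal
$$
e^{\pi|x|^2/2}\int e^{2\pi i\omega(x,y)}\,e^{-\pi(1-q)|y|^2}\,|\sqrt{\gamma q}\,y\rangle\langle\sqrt{\gamma q}\,y|\,dy .
$$

For every bounded $Z$, the operator $q^{\hat N/2}Zq^{\hat N/2}$ has a Schwartz kernel. We may therefore apply (8) to (7) term by term. The joint state of the reference and the environment is
$$
\rho_{RE}\propto(\mathbb 1\otimes S)(\mathbb 1+\Delta)(\mathbb 1\otimes S),\qquad\Delta=\Delta^\dagger,\qquad\|\Delta\|\le\zeta .
$$

**The fidelity.** Let $\nu$ be the product state proportional to $\mathbb 1\otimes S^2$. Let the random variable $\xi\in[1-\zeta,1+\zeta]$ follow the spectral distribution of $\mathbb 1+\Delta$ in $\nu$. Up to normalization, the Hilbert–Schmidt operators $(\mathbb 1\otimes S)(\mathbb 1+\Delta)^{1/2}$ and $\mathbb 1\otimes S$ are purifications of $\rho_{RE}$ and $\nu$. Hence
$$
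1-F(\rho_{RE},\nu)\le\frac{\operatorname{Var}\sqrt\xi}{\mathbb E\xi}\le\frac{(\sqrt{1+\zeta}-\sqrt{1-\zeta})^2}{4(1-\zeta)}\le\zeta^2 .
$$

By Uhlmann's theorem, some decoder turns the noisy version of $\psi$ into the maximally entangled state with fidelity at least $1-\zeta^2$. We also have $F(\rho_R,\mathbb 1/K)\ge1-\zeta^2$. So $\psi$ has fidelity at least $1-\zeta^2$ with the maximally entangled state encoded by the polar isometry of $q^{\hat N/2}W$. By the triangle inequality for $\sqrt{1-F}$, this isometric encoder has error at most $4\zeta^2$.

Finally, apply a uniformly random logical Weyl operator before encoding, record it, and undo it after decoding. The logical channel becomes a mixture of Weyl operators, and the weight of the identity equals the entanglement fidelity. ∎
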